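# A Short Proof of Convergence for Differentially Private Distributed Optimization With Reduced Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence and accuracy theorem for the differentially private distributed algorithm of Xie, Liu, and Chai. Their proof couples three error sequences through a time-varying matrix and estimates its spectral radius. We replace this system by one scalar Gronwall inequality, which shows that the algorithm is average consensus with a summable perturbation. The argument is self-contained, removes the restriction on the stepsize decay rate, and gives the accuracy bound with specified constants and smaller noise terms. Separately, we determine the exact privacy level of the algorithm.

## I. Introduction

When agents solve an optimization problem over a network, their messages can reveal their cost functions. Differential Privacy (DP) limits this leakage by adding noise to the messages. The noise also disturbs the iterates, so one must prove that the agents still agree and estimate how far their common decision lies from the optimum.

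Two families of private methods are relevant here: those based on Distributed Gradient Descent (DGD) and those based on Gradient Tracking (GT).

In the first family, [1] combines projected DGD with geometrically decaying stepsizes and Laplace noise. Its analysis is short because the domain is compact and the gradients are bounded. For DGD without noise, [2] and [3] dispense with bounded gradients by proving boundedness under a small-stepsize condition.

GT methods add an auxiliary variable and are commonly analyzed through coupled linear inequalities [4], [5]. A recent private method with local updates [6] is also treated in this way. Xie, Liu, and Chai [7] propose an implicit form of GT in which the auxiliary variable is never transmitted. Their main result [7, Theorem 2] gives mean-square consensus and an accuracy bound on an unbounded domain. To our knowledge, theirs is the only proof of this result to date.

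Three features make that proof long. Firstly, it eliminates the auxiliary variable, which produces a second-order recursion and a third error sequence. Secondly, this recursion contains noise that is correlated with the state, so many cross terms must be estimated. Thirdly, it requires a spectral analysis of a time-varying $3\times3$ matrix, which restricts the stepsize decay rate. All three steps can be avoided. Our contributions are as follows.

1) *A Scalar Proof of Boundedness.* After $k$ iterations, the auxiliary variable is a sum of $k$ terms, while the stepsizes satisfy $\sum_k k\alpha_k<\infty$. The triangle inequality, applied to a running maximum, therefore bounds the whole trajectory (Lemma 1).

2) *The Full Theorem Under Fewer Hypotheses.* We recover [7, Theorem 2] for every decay rate in $(0,1)$ and every positive gain. One noise term in the bound is divided by the number of agents, and another disappears (Theorem 2).

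3) *The Exact Privacy Level.* The noise schedule of [7] gives privacy level $\epsilon/q_2$ rather than $\epsilon$, where $q_2$ is the noise decay rate (Theorem 1). Rescaling the noise restores the level $\epsilon$. The convergence proof does not use this result.

The tools are classical. Lemma 1 is a discrete Gronwall–Bellman argument [8]. The passage from bounded iterates to consensus and then to accuracy follows the pattern of [1], [3], [9]. What is new is the observation that these tools also control the auxiliary variable of [7].

Section II sets up the problem, and Section III recalls the algorithm and the theorem to be proved. Sections IV and V treat privacy and convergence, respectively. Section VI concludes, and the Appendix proves the two lemmas.

*Notation:* Vectors in $\mathbb R^p$ are rows. Table I collects the recurring symbols.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
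| $\mathbf 1$, $J$ | All-ones column in $\mathbb R^n$, and $J=\frac1n\mathbf 1\mathbf 1^T$ |
| $v_i$, $\bar v$ | Row $i$ of $\mathbf v\in\mathbb R^{n\times p}$, and the average $\frac1n\mathbf 1^T\mathbf v$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\lVert\cdot\rVert_1$, $\lVert\cdot\rVert_2$ | Sum of the absolute entries, and spectral norm |
| $\lVert\mathbf v\rVert_{\rm ms}$ | Mean-square norm $(\mathbb E\lVert\mathbf v\rVert^2)^{1/2}$ |
| $Lap(c)$ | Law with density $\frac1{2c}e^{-\lvert t\rvert/c}$ and variance $2c^2$ |

## II. Problem Formulation

Each of $n$ agents holds a private cost $f_i:\mathbb R^p\to\mathbb R$. Together they seek the minimizer $x^*$ of

$$f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

They communicate over an undirected graph with weight matrix $W$. The entry $W_{ij}$ is positive when $i=j$ or when $i$ and $j$ are neighbors, and is zero otherwise. For $\mathbf x\in\mathbb R^{n\times p}$, let $\nabla F(\mathbf x)$ be the matrix with rows $\nabla f_i(x_i)$. The assumptions and definitions are those of [7].

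**Assumption 1.** Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$.

**Assumption 2.** The graph is connected, and $W$ is symmetric and doubly stochastic.

Since $W$ also has a positive diagonal, the Perron–Frobenius theorem shows that its eigenvalue $1$ is simple and that its other eigenvalues lie in $(-1,1)$. Hence

$$\|W\|_2=1,\qquad \|I-W\|_2\le2,\qquad \lambda\triangleq\|W-J\|_2<1.\tag{2}$$

**Definition 1 (Adjacency).** Fix $\delta>0$. Problems $\mathcal P$ and $\mathcal P'$ are adjacent if they differ only in the cost of one agent $i_0$, and $\|\nabla f_{i_0}(x)-\nabla f'_{i_0}(x)\|_1\le\delta$ for all $x$.

**Definition 2 ($\epsilon$-DP).** An algorithm is $\epsilon$-differentially private if, for any adjacent problems with the same fixed initial state, the laws $\mathbb P$ and $\mathbb P'$ of the message sequence satisfy $\mathbb P[\mathcal O]\le e^\epsilon\,\mathbb P'[\mathcal O]$ for every measurable set $\mathcal O$.

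## III. Algorithm Description

In this section, we recall the algorithm of [7] and compare the existing analysis with ours.

### A. The Algorithm

**Algorithm 1 ([7]).** Start from $\mathbf x(0)$ and $\mathbf y(0)=\mathbf 0$. For $k\ge1$, set

$$\mathbf z(k)=\mathbf x(k-1)+\boldsymbol\xi(k),\tag{3a}$$

$$\mathbf y(k)=\mathbf y(k-1)+\beta(I-W)\mathbf z(k),\tag{3b}$$

$$\mathbf x(k)=W\mathbf z(k)-\alpha_k\big(\mathbf y(k)+\nabla F(\mathbf z(k))\big).\tag{3c}$$

The messages are the rows of $\mathbf z(k)$. In the convergence analysis, $\mathbf x(0)$ may be fixed, or it may be square integrable and independent of the noise.

**Assumption 3.** The entries of $\boldsymbol\xi(1),\boldsymbol\xi(2),\dots$ are mutually independent, and those of $\boldsymbol\xi(k)$ have law $Lap(\nu_k)$.

Given $\gamma,\beta,\epsilon>0$ and $0<q_1<q_2<1$, the schedules are

$$\alpha_k=\gamma q_1^{k-1},\qquad \nu_k=\nu_1q_2^{k-1},\qquad \nu_1=\frac{\gamma\delta q_2}{\epsilon(q_2-q_1)}.\tag{4}$$

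### B. Related Analysis

Denote the optimization and consensus errors by

$$s_1(k)\triangleq\mathbb E\|\bar x(k)-x^*\|^2,\qquad s_2(k)\triangleq\mathbb E\|\mathbf x(k)-\mathbf 1\bar x(k)\|^2 .$$

In addition to Assumptions 1–3, [7, Theorem 2] requires $\gamma\beta\le1$ and

$$q_1^2\le\frac{(1-\sigma^2)^4}{48(\theta+1)(2+\sigma^2)(3+\sigma^2)\|W-I\|_2^2}\tag{5}$$

for some $\theta>1$. Here $\sigma\triangleq\sup_{k\ge1}\|\tau_kI+(1-\tau_k)W-J\|_2<1$, with $\tau_k\triangleq q_1-\gamma\beta q_1^k$. The theorem concludes that $s_2(k)\to0$ and that the accuracy $d\triangleq\lim_k s_1(k)$ satisfies

$$d\le e^{-\frac{\mu\gamma}{1-q_1}}c_1+\frac{\gamma c_2L^2}{n\mu(1-q_1)}+\frac{2p\nu_1^2}{1-q_2^2}+\Big(4pL+\frac{2pL^2}{\mu}\Big)\frac{\gamma\nu_1^2}{1-q_1q_2^2}\tag{6}$$

for some constants $c_1,c_2>0$. Table II compares the two proofs.

**Table II. Comparison of the Two Proofs**

| | [7] | This paper |
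|---|---|---|
| Boundedness | Spectral radii of $3\times3$ matrices | One scalar recursion |
| Supporting lemmas | Six | Two |
| Estimates of state–noise correlations | Needed | Not needed |
| Conditions $\gamma\beta\le1$ and (5) | Needed | Not needed |

## IV. Differential Privacy

In this section, we identify the privacy level that accompanies the accuracy bound. We use the density comparison of [1, Lemma 2] and the sensitivity bound of [7, Theorem 1]. Section V can be read independently.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with the schedules (4) is $(\epsilon/q_2)$-differentially private, and this level cannot be lowered.*

*Proof:* By (3b) and (3c), $\mathbf x(k)$ is a deterministic function of $\mathbf z(1),\dots,\mathbf z(k)$. Call this function $X_k$ under $\mathcal P$ and $X_k'$ under an adjacent $\mathcal P'$. Then $X_0=X_0'$. For $k\ge1$, the two functions differ only through one gradient in (3c), so $\|X_k-X'_k\|_1\le\delta\alpha_k$.

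Given the earlier messages, $\mathbf z(k+1)$ has a Laplace density of scale $\nu_{k+1}$ centered at $X_k$ or $X'_k$. The log-ratio of the joint densities of any initial block of messages is therefore at most

$$\sum_{k\ge1}\frac{\delta\alpha_k}{\nu_{k+1}}=\frac{\delta\gamma}{\nu_1(q_2-q_1)}=\frac{\epsilon}{q_2}.$$

This proves the privacy inequality for events determined by finitely many messages. The monotone class theorem extends it to all measurable events.

For sharpness, let $f'_{i_0}(x)=f_{i_0}(x)+\delta[x]_1$, where $[x]_1$ is the first coordinate. Let $\mathcal O_N$ be the event that entry $(i_0,1)$ of $\mathbf z(k+1)-X_k$ is nonnegative for $k=1,\dots,N$. Then

$$\mathbb P[\mathcal O_N]=2^{-N},\qquad \mathbb P'[\mathcal O_N]=2^{-N}\prod_{k=1}^Ne^{-\delta\alpha_k/\nu_{k+1}},$$

and the ratio tends to $e^{\epsilon/q_2}$. ∎

**Remark 1.** The level $\epsilon$ stated in [7, Theorem 1] comes from pairing $\mathbf x(k)$ with $\nu_k$, whereas (3a) masks it with noise of scale $\nu_{k+1}$. Replacing $\epsilon$ by $q_2\epsilon$ in (4) gives $\epsilon$-DP. Theorem 2 holds for every $\epsilon>0$, so it covers both calibrations.

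## V. Convergence

In this section, we state two lemmas and deduce the convergence theorem. Assumptions 1–3 and the schedules (4) are in force throughout.

### A. Preliminary Analysis and Fundamental Lemmas

Let $\mathbf u(k)\triangleq\mathbf y(k)+\nabla F(\mathbf z(k))$. By (3a) and (3c), Algorithm 1 is a perturbed consensus iteration:

$$\mathbf x(k)=W\mathbf x(k-1)+\mathbf e(k),\qquad \mathbf e(k)\triangleq W\boldsymbol\xi(k)-\alpha_k\mathbf u(k).\tag{7}$$

Put $a_k\triangleq\alpha_k(2\beta k+L)$ and $g\triangleq\|\nabla F(\mathbf 1x^*)\|/L$. By (4), both

$$A\triangleq\sum_{k\ge1}a_k=\frac{2\gamma\beta}{(1-q_1)^2}+\frac{\gamma L}{1-q_1}\qquad\text{and}\qquad B\triangleq\sum_{k\ge1}\|\boldsymbol\xi(k)\|_{\rm ms}=\frac{\sqrt{2np}\,\nu_1}{1-q_2}$$

are finite. The first lemma bounds the states and the perturbation.

**Lemma 1.** *Let $R\triangleq e^A\big(g+\|\mathbf x(0)-\mathbf 1x^*\|_{\rm ms}+B\big)$. Then*

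$$\|\mathbf x(k)-\mathbf 1x^*\|_{\rm ms}\le R\quad(k\ge0),\qquad \alpha_k\|\mathbf u(k)\|_{\rm ms}\le a_kR\quad(k\ge1).$$

The second lemma describes one step of the average. It is a sharper form of [7, Lemma 5].

**Lemma 2.** *If $\alpha_k\le\frac2{\mu+L}$, then*

$$s_1(k)\le(1-\mu\alpha_k)s_1(k-1)+\frac{L^2\alpha_k}{n\mu}s_2(k-1)+2p\Big(\frac1n+\frac{L^2\alpha_k}{\mu}\Big)\nu_k^2 .$$

Both lemmas are proved in the Appendix.

### B. Main Results

Let $K\ge0$ be the number of indices $k$ with $\alpha_k>\frac2{\mu+L}$, and define

$$c_1\triangleq e^{\mu(\alpha_1+\dots+\alpha_K)}s_1(K),\qquad c_2\triangleq\sup_{k\ge0}s_2(k).\tag{8}$$

**Theorem 2.** *Under Assumptions 1–3, run Algorithm 1 with the schedules (4), for any $\gamma,\beta,\epsilon>0$ and $0<q_1<q_2<1$. Then $s_1(k)\le R^2/n$ and $s_2(k)\le R^2$ for all $k$, so $c_1$ and $c_2$ are finite. Moreover, $s_2(k)\to0$, and all agents converge in mean square to a common random point. The accuracy $d=\lim_ks_1(k)$ exists and satisfies*

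$$d\le e^{-\frac{\mu\gamma}{1-q_1}}c_1+\frac{\gamma c_2L^2}{n\mu(1-q_1)}+\frac{2p\nu_1^2}{n(1-q_2^2)}+\frac{2pL^2}{\mu}\cdot\frac{\gamma\nu_1^2}{1-q_1q_2^2}.\tag{9}$$

*In particular, (6) holds with the constants (8) and with any larger ones.*

*Proof:* By orthogonality and Lemma 1,

$$ns_1(k)+s_2(k)=\|\mathbf x(k)-\mathbf 1x^*\|_{\rm ms}^2\le R^2 .$$

Lemma 1 also gives $\sum_{k\ge1}\|\mathbf e(k)\|_{\rm ms}\le B+AR$.

We first prove convergence. Let $r_k\triangleq\sqrt{s_2(k)}=\|(I-J)\mathbf x(k)\|_{\rm ms}$. Since $(I-J)W=(W-J)(I-J)$, relations (2) and (7) give

$$r_k\le\lambda r_{k-1}+\|\mathbf e(k)\|_{\rm ms}.$$

Summing over $k=1,\dots,N$ yields $(1-\lambda)\sum_{k=0}^Nr_k\le r_0+B+AR$ for every $N$. Hence $r_k\to0$.

Averaging the rows of (7) gives $\bar x(k)-\bar x(k-1)=\bar e(k)$. These increments have summable mean-square norms, so $\bar x(k)$ converges in mean square. Thus $d$ exists, and every $x_i(k)$ has the same limit as $\bar x(k)$.

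We now bound $d$. Iterate Lemma 2 over $k>K$, using $0\le1-\mu\alpha_k\le e^{-\mu\alpha_k}\le1$ and $s_2(k-1)\le c_2$. This gives

$$d\le e^{-\mu\sum_{k>K}\alpha_k}s_1(K)+\frac{c_2L^2}{n\mu}\sum_{k\ge1}\alpha_k+\frac{2p}{n}\sum_{k\ge1}\nu_k^2+\frac{2pL^2}{\mu}\sum_{k\ge1}\alpha_k\nu_k^2 .$$

By (8), the first term equals $e^{-\mu\gamma/(1-q_1)}c_1$. Evaluating the three geometric series gives (9). ∎

The remaining remarks compare Theorem 2 with [7] and are not part of the proof.

**Remark 2 (On the constants).** In [7], $c_1$ and $c_2$ enter as uniform upper bounds on $s_1$ and $s_2$. Like ours, they depend on the problem and on the parameters. If $\gamma\le\frac2{\mu+L}$, then $K=0$, and (8) gives $c_1=s_1(0)$ and $c_2=\sup_ks_2(k)$. These do not exceed any such upper bounds. The number $R$, which can be very large when $q_1$ is near $1$, does not enter (9). Since $R^2=\mathcal O(1+\epsilon^{-2})$ when the other parameters are fixed, we also recover the trade-off $d=\mathcal O(\epsilon^{-2})$ as $\epsilon\to0$.

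**Remark 3 (On large initial stepsizes).** For larger $\gamma$, [7] discards the first iterations by shifting the index. The exponential factor in (8) accounts for such a shift, and in general one cannot take $c_1=\sup_ks_1(k)$ instead.

To see this, let $p=1$, $f_i(x)=x^2/2$, and $\mathbf x(0)=t\mathbf 1$. Fix $q_1<1/2$, and put $\gamma=1/\beta=2q_1^{-m}$ for an integer $m\ge1$. By linearity, $s_2$ is independent of $t$, and $s_1(k)$ equals $t^2\prod_{j\le k}(1-\alpha_j)^2$ plus a bounded term independent of $t$. Since $\alpha_{m+1}=2$,

$$\lim_{t\to\infty}\frac{d}{\sup_ks_1(k)}=\prod_{j\ge1}(1-2q_1^j)^2>0 .$$

This limit does not depend on $m$, so it exceeds $e^{-\gamma/(1-q_1)}$ for large $m$.

**Remark 4 (On the decay rate).** Condition (5) forces $q_1<0.05$ on every network with $n\ge2$. Indeed, let $\omega<1$ be an eigenvalue of $W$. Then $\sigma\ge\tau_1+(1-\tau_1)\omega\ge\omega$, so $\|W-I\|_2\ge1-\sigma$. Hence (5) implies

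$$q_1<\frac{(1-\sigma)(1+\sigma)^2}{24}\le\frac4{81}.$$

The sensor fusion experiments in [7] use $q_1=0.92$ and $q_1=0.97$. These values violate (5) and are covered by Theorem 2.

## VI. Conclusion

We have proved the convergence theorem of Xie, Liu, and Chai by treating their algorithm as average consensus with a summable perturbation. One scalar Gronwall inequality replaces the coupled error system. The resulting theorem holds for all decay rates and gains, and its accuracy bound has smaller noise terms. The argument treats the auxiliary variable only as a disturbance. Quantifying how much this variable reduces $c_2$ is a natural direction for further work.

## Appendix: Proof of Basic Lemmas

### A. Proof of Lemma 1

Since $W\mathbf 1=\mathbf 1$, the recursion (3) keeps its form when the origin of $\mathbb R^p$ is moved. We may therefore assume $x^*=0$. Define

$$m_k\triangleq g+\max_{1\le j\le k}\|\mathbf z(j)\|_{\rm ms}.$$

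By (3b), $\mathbf y(k)=\beta(I-W)\sum_{j=1}^k\mathbf z(j)$, so (2) gives $\|\mathbf y(k)\|_{\rm ms}\le2\beta km_k$. By Assumption 1, $\|\nabla F(\mathbf z(k))\|_{\rm ms}\le Lg+L\|\mathbf z(k)\|_{\rm ms}\le Lm_k$. Combining these bounds with (3c), we obtain

$$\alpha_k\|\mathbf u(k)\|_{\rm ms}\le a_km_k,\qquad g+\|\mathbf x(k)\|_{\rm ms}\le(1+a_k)m_k.\tag{10}$$

It follows from (3a) that

$$m_{k+1}\le(1+a_k)m_k+\|\boldsymbol\xi(k+1)\|_{\rm ms}.$$

Starting from $m_1\le g+\|\mathbf x(0)\|_{\rm ms}+\|\boldsymbol\xi(1)\|_{\rm ms}$, induction gives

$$(1+a_k)m_k\le\Big(g+\|\mathbf x(0)\|_{\rm ms}+\sum_{j=1}^k\|\boldsymbol\xi(j)\|_{\rm ms}\Big)\prod_{j=1}^k(1+a_j)\le R .$$

Substitution into (10) proves both claims for $k\ge1$. The bound on $\mathbf x(0)$ follows from the definition of $R$. ∎

### B. Proof of Lemma 2

Put $t\triangleq\mu\alpha_k\in(0,1]$ and $T(x)\triangleq x-\alpha_k\nabla f(x)$, so that $T(x^*)=x^*$. The map $T$ is $(1-t)$-Lipschitz. This fact is classical (cf. [4]), and we include the argument. If $f$ is twice continuously differentiable, the Jacobian of $T$ is symmetric with eigenvalues in $[1-\alpha_kL,\,1-t]\subseteq[-(1-t),\,1-t]$. The general case follows by mollifying $f$, which preserves $\mu$ and $L$ and approximates $\nabla f$ pointwise.

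Write $\mathbf z=\mathbf z(k)$. By (3b), $\mathbf 1^T\mathbf y(k)=0$, so averaging (3c) gives

$$\bar x(k)=T(\bar z)-\frac{\alpha_k}{n}\sum_{i=1}^n\big(\nabla f_i(z_i)-\nabla f_i(\bar z)\big).$$

By Assumption 1 and the Cauchy–Schwarz inequality,

$$\|\bar x(k)-x^*\|\le(1-t)\|\bar z-x^*\|+t\cdot\frac{L}{\mu\sqrt n}\|\mathbf z-\mathbf 1\bar z\| .$$

The right-hand side is a convex combination, so convexity of the square yields

$$\|\bar x(k)-x^*\|^2\le(1-t)\|\bar z-x^*\|^2+\frac{L^2\alpha_k}{n\mu}\|\mathbf z-\mathbf 1\bar z\|^2 .\tag{11}$$

Finally, $\boldsymbol\xi(k)$ has mean zero and is independent of $\mathbf x(k-1)$. Hence

$$\mathbb E\|\bar z-x^*\|^2=s_1(k-1)+\frac{2p\nu_k^2}{n},\qquad \mathbb E\|\mathbf z-\mathbf 1\bar z\|^2=s_2(k-1)+2(n-1)p\nu_k^2 .$$

Taking expectations in (11), and using $1-t\le1$ and $n-1\le n$ in the noise terms, proves the lemma. ∎
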